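# A SHORT PROOF OF THE CONSISTENCY OF THE BIC MARKOV ORDER ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Csiszár and Shields proved that the Bayesian Information Criterion (BIC) identifies the order of an irreducible finite-alphabet Markov chain, eventually almost surely, even when all orders are allowed to compete. We deduce their theorem from the boundedness of one nonnegative supermartingale. A single inequality excludes all orders above the true one, without typicality, type counting, Stirling's formula or the law of the iterated logarithm. The same proof allows the factor $\log n$ in the penalty to be replaced by a constant multiple of $\log\log n$, still with no bound on the order. This answers a question of Csiszár and Shields and of van Handel.

*Key words and phrases.* Bayesian Information Criterion, order estimation, Markov chains, method of mixtures.

## 1. Introduction.

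Let $A$ be a finite alphabet with $|A|\ge2$, and write $x_m^n$ for $x_m,\dots,x_n$. For $k\ge0$, an $A$-valued process $\{X_n: n\ge1\}$ belongs to the class $\mathscr M_k$ if, for some transition matrix $q$,

$$
\operatorname{Prob}(X_1^n=x_1^n)=\operatorname{Prob}(X_1^k=x_1^k)\prod_{i=k+1}^n q(x_i|x_{i-k}^{i-1}),\qquad n\ge k,\ x_1^n\in A^n. \tag{1.1}
$$

Thus $\mathscr M_0$ consists of the i.i.d. processes. A *Markov chain* is a member of some $\mathscr M_k$. Its *order* is the least $k_0$ for which some tail $\{X_n:n\ge\ell\}$ lies in $\mathscr M_{k_0}$. It is *irreducible* if it is i.i.d., or if it lies in some $\mathscr M_r$, $r\ge1$, and all $r$-blocks that have positive probability of occurring communicate. We do not distinguish a process from its law, and logarithms are natural.

Let $P_{\mathrm{ML}(k)}(x_1^n)$ be the maximum of the probability of $x_1^n$ over $\mathscr M_k$. Given numbers $c_n>0$, the penalized likelihood estimator of the order is a minimizer, over all $k\ge0$, of

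$$
J_n(k)=-\log P_{\mathrm{ML}(k)}(X_1^n)+c_n|A|^k(|A|-1). \tag{1.2}
$$

Schwarz's choice [11], $c_n=\frac12\log n$, defines $\hat k_{\mathrm{BIC}}$. Our purpose is to give a short proof of the main result of Csiszár and Shields [2].

**THE BIC CONSISTENCY THEOREM.** *If $\{X_n\}$ is an irreducible Markov chain of order $k_0$, then almost surely $\hat k_{\mathrm{BIC}}(X_1^n)=k_0$ for all sufficiently large $n$.*

As in [2], the chain may be nonstationary or periodic, and transition probabilities may vanish.

When the candidate orders are bounded in advance, the theorem follows from the law of the iterated logarithm, as Finesso [3] showed. The proof in [2] uses that argument for bounded orders. It treats orders up to $\alpha\log n$ by a ratio-typicality theorem and a count of Markov types, and larger orders by estimates on the Krichevsky–Trofimov mixture [8]. Csiszár [1] simplified the proof somewhat (see [9], Section 4.3) and extended it to $c_n=c\log n$ for every $c>0$. His proof still needs typicality and a separate argument for large orders. Van Handel [12] combined typicality with empirical process theory to reach $c_n=C\log\log n$, but only when the candidate orders are cut off at $\alpha\log n$.

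We replace all of these arguments against overestimation by the following bound.

**THE LIKELIHOOD RATIO THEOREM.** *Let $\{X_n\}$ be stationary, with law $Q\in\mathscr M_{k_0}$. There is a finite random variable $K$ such that, almost surely,*

$$
\log\frac{P_{\mathrm{ML}(k)}(X_1^n)}{Q(X_1^n)}\le |A|^{k+1}(4\log\log n+K)\qquad\text{for all } n\ge3,\ k\ge k_0. \tag{1.3}
$$

This bound yields more than the consistency of BIC, with no additional work.

**THE SMALL PENALTY THEOREM.** *The BIC consistency theorem holds for every minimizer of* (1.2), *provided that*

$$
\frac{c_n}{n}\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{c_n}{\log\log n}>16. \tag{1.4}
$$

Whether a penalty of order $\log\log n$ suffices without a cutoff was left open in [2] and in [12], Remark 2.7. We have not tried to optimize the constants $4$ and $16$.

The idea behind (1.3) is as follows. A mixture of likelihood ratios is a nonnegative supermartingale, and so stays bounded. The usual coding mixture approximates the maximum log-likelihood at a cost of $\frac12\log n$ per parameter, which uses up the whole BIC penalty. But a mixture that appears only in a proof may depend on the true law $Q$, and it need only recover *half* of the log-likelihood ratio. By concavity, it is then enough to guess the deviation of each empirical transition probability from its true value within a factor of two. There are $O(\log n)$ relevant guesses, so the cost is $O(\log\log n)$ per parameter. This holds however rarely a block has occurred, which is why typicality is not needed.

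The ingredients have the following antecedents.

1. Obtaining iterated logarithm bounds by mixing exponential supermartingales is a classical method; see Ville [13] and Robbins [10]. For mixtures over geometric grids, see Howard, Ramdas, McAuliffe and Sekhon [6].

2. The closest work in method is that of Kaufmann and Koolen [7]. They multiply mixture martingales over the arms of a one-parameter exponential family bandit, and bound a sum of empirical divergences at an iterated logarithm cost per arm. For a binary alphabet, their inequality and a union bound over $k$ would also lead to a bound like (1.3), with blocks as arms. We know of no earlier application of it to Markov order estimation. Their hierarchical priors are replaced here by rounding to a power of two, and a Poisson form of the likelihood handles all alphabets at once.

3. Giving up a factor of two by moving halfway toward the true law is a standard device in likelihood theory, used in [12], Section 4.1. Writing a divergence in terms of $x\log x-x+1$ is also standard; see, for example, [9].

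4. For context trees, Garivier [4] proved the consistency of BIC without a depth bound. Garivier and Leonardi [5] proved deviation bounds for individual contexts that need no typicality. Their resulting consistency theorem, at unbounded depth, requires a penalty larger than that of BIC.

None of these papers' results is assumed below. Apart from basic facts about finite irreducible chains, including the ergodic theorem, we use only Ville's maximal inequality: a nonnegative supermartingale $\{M_n:n\ge0\}$ satisfies $\operatorname{Prob}(\sup_nM_n>\lambda)\le E(M_0)/\lambda$ for $\lambda>0$.

The rest of the paper has three parts.

1. Section 2 derives both consistency theorems from (1.3).
2. Section 3 proves (1.3).
3. The Appendix proves two routine facts also used in [2]: stationarity may be assumed, and orders below $k_0$ lose a linear amount of log-likelihood.

## 2. Proof of the BIC consistency theorem.

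Since $c_n=\frac12\log n$ satisfies (1.4), it suffices to prove the small penalty theorem. By Proposition A.1, we may assume that the chain is stationary, with law $Q\in\mathscr M_{k_0}$.

For each of the finitely many $k<k_0$, Proposition A.2 and $c_n=o(n)$ give $J_n(k)>J_n(k_0)$, eventually almost surely.

For $k>k_0$, we have

$$
(|A|^k-|A|^{k_0})(|A|-1)\ge\tfrac14|A|^{k+1}.
$$

Since $P_{\mathrm{ML}(k_0)}(X_1^n)\ge Q(X_1^n)$, the bound (1.3) gives

$$
J_n(k)-J_n(k_0)\ge|A|^{k+1}\Big(\frac{c_n}{4}-4\log\log n-K\Big).
$$

The last factor does not depend on $k$, and by (1.4) it is eventually positive. Hence $k_0$ is the unique minimizer of $J_n$, eventually almost surely. □

## 3. Proof of the likelihood ratio theorem.

Let $\mathscr S_k=\{w\in A^k:Q(w)>0\}$, where the empty word has probability $1$. By stationarity, almost surely every $k$-block of the sample path lies in $\mathscr S_k$, for every $k$. We consider only such paths.

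For $w\in\mathscr S_k$ and $a\in A$, put $Q(a|w)=Q(wa)/Q(w)$. When $k\ge k_0$, this depends only on $a$ and the last $k_0$ symbols of $w$. These conditional probabilities therefore take finitely many values in all. Let $\delta$ be the least positive one, so that $Q(w)\ge\delta^k$ for $w\in\mathscr S_k$.

For $wa\in\mathscr S_{k+1}$ and $n\ge0$, define

$$
N_n(wa)=|\{i\in(k,n]:X_{i-k}^{i}=wa\}|,\qquad V_n(w)=|\{i\in(k,n]:X_{i-k}^{i-1}=w\}|,
$$

and let $\mu_n(wa)=V_n(w)Q(a|w)$. Thus $N_n$ counts transitions, and $\mu_n$ is the count that $Q$ predicts. Clearly

$$
0\le\mu_n(v)\le n,\qquad 0\le N_n(v)\le\mu_n(v)/\delta,\qquad v\in\mathscr S_{k+1}. \tag{3.1}
$$

The probability (1.1) is largest when the initial block is certain and $q$ is the matrix of empirical transition frequencies. Hence

$$
\log P_{\mathrm{ML}(k)}(X_1^n)=\sum_{wa\in\mathscr S_{k+1}}N_n(wa)\log\frac{N_n(wa)}{V_n(w)}, \tag{3.2}
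$$

where terms with a zero count vanish. For $k\ge k_0$, we also have

$$
\log Q(X_1^n)\ge k\log\delta+\sum_{wa\in\mathscr S_{k+1}}N_n(wa)\log Q(a|w).
$$

Both formulas remain true for $n\le k$, when all counts are zero. Now put

$$
h(N,\mu)=N\log\frac N\mu-N+\mu\ \ge0,\qquad h(0,\mu)=\mu.
$$

Subtracting the two formulas, and noting that $\sum_vN_n(v)=\sum_v\mu_n(v)$, we obtain

$$
\log\frac{P_{\mathrm{ML}(k)}(X_1^n)}{Q(X_1^n)}\le k\log\frac1\delta+\sum_{v\in\mathscr S_{k+1}}h\big(N_n(v),\mu_n(v)\big),\qquad k\ge k_0. \tag{3.3}
$$

Our guesses for the relative deviation $N/\mu-1$ form the set

$$
T=\{0\}\cup\{2^j:j\in\mathbb Z\}\cup\{-2^j:j\in\mathbb Z,\ j<0\}\subset(-1,\infty).
$$

Give them the weights $\pi(0)=\gamma$ and $\pi(\pm2^j)=\gamma/(1+j^2)$, with $\gamma$ chosen to make the total weight $1$, and set

$$
G(N,\mu)=\sum_{t\in T}\pi(t)\,(1+t)^Ne^{-t\mu}.
$$

We need two lemmas. The first controls products of values of $G$ along the sample path, and the second bounds $h$ in terms of $G$.

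**LEMMA 1.** *For each $k\ge k_0$, the sequence*

$$
Z_{n,k}=\prod_{v\in\mathscr S_{k+1}}G\big(N_n(v),\mu_n(v)\big),\qquad n\ge0,
$$

*is a nonnegative supermartingale for the filtration generated by $\{X_n\}$, with $Z_{0,k}=1$.*

**PROOF.** Expanding the product shows that $Z_{n,k}$ is the average, with weights $\prod_v\pi(t_v)$, of the sequences

$$
Y_n=\prod_{v\in\mathscr S_{k+1}}(1+t_v)^{N_n(v)}e^{-t_v\mu_n(v)},\qquad (t_v)\in T^{\mathscr S_{k+1}}.
$$

So it suffices to treat one such sequence. For $n\le k$, we have $Y_n=1$. For $n>k$, put

$$
w=X_{n-k}^{n-1},\qquad \tau=\sum_{a:\,wa\in\mathscr S_{k+1}}Q(a|w)\,t_{wa}.
$$

Then $Y_n=Y_{n-1}(1+t_{wX_n})e^{-\tau}$. Because $k\ge k_0$, the conditional law of $X_n$ given $X_1^{n-1}$ is $Q(\cdot|w)$. Therefore

$$
E(Y_n|X_1^{n-1})=Y_{n-1}(1+\tau)e^{-\tau}\le Y_{n-1}.\qquad\square
$$

**LEMMA 2.** *There is a constant $C>0$, depending only on $\delta$, such that*

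$$
h(N,\mu)\le2\log G(N,\mu)+4\log\log n+C
$$

*whenever $n\ge3$, $0\le\mu\le n$ and $0\le N\le\mu/\delta$.*

**PROOF.** If $\mu=0$, then $N=0$, $h=0$ and $G=1$. Otherwise, put

$$
f(t)=N\log(1+t)-t\mu,\qquad s=\frac N\mu-1\in[-1,1/\delta],
$$

with $f(t)=-t\mu$ if $N=0$. The function $f$ is concave, $f(0)=0$ and $f(s)=h(N,\mu)\ge0$. We choose $t\in T$ such that

$$
f(s)\le2f(t)+1. \tag{3.4}
$$

If $|s|<1/n$, take $t=0$. Then (3.4) holds because $f(s)\le s(N-\mu)=\mu s^2\le1$.

If $|s|\ge1/n$, take the signed power of two $t=\pm2^j$ with $\frac12\le t/s<1$. It exceeds $-1$, so it lies in $T$, and $|j|\le\log_2(2n/\delta)$. Concavity gives $f(t)\ge(t/s)f(s)\ge\frac12f(s)$, and (3.4) follows.

In both cases $1/\pi(t)\le B(\log n)^2$, where $B\ge1$ depends only on $\delta$. Since $G(N,\mu)\ge\pi(t)e^{f(t)}$, we get

$$
f(t)\le\log G(N,\mu)+2\log\log n+\log B.
$$

Together with (3.4), this proves the lemma with $C=1+2\log B$. □

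**PROOF OF THE THEOREM COMPLETED.** By Lemma 1, $\sum_{k\ge k_0}2^{-k}Z_{n,k}$ is a nonnegative supermartingale with initial value at most $2$. By Ville's inequality, its supremum $W$ over $n$ is almost surely finite. Thus

$$
Z_{n,k}\le2^kW\qquad\text{for all }n\ge0,\ k\ge k_0.
$$

By (3.1), Lemma 2 applies to each of the at most $|A|^{k+1}$ terms of the sum in (3.3). For $n\ge3$ and $k\ge k_0$, this gives

$$
\begin{aligned}
\log\frac{P_{\mathrm{ML}(k)}(X_1^n)}{Q(X_1^n)}
&\le k\log\frac1\delta+2\log Z_{n,k}+|A|^{k+1}(4\log\log n+C)\\
&\le k\log\frac4\delta+2\log W+|A|^{k+1}(4\log\log n+C).
\end{aligned}
$$

As $k\le|A|^{k+1}$, the bound (1.3) holds with $K=C+\log(4/\delta)+2\max(\log W,0)$. □

## APPENDIX

The two facts below are standard, and both appear in [2]. Proofs are included to keep the paper self-contained.

**PROPOSITION A.1.** *Every irreducible Markov chain $P$ of order $k_0$ is absolutely continuous with respect to a stationary irreducible chain $Q\in\mathscr M_{k_0}$ of order $k_0$.*

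**PROPOSITION A.2.** *For a stationary irreducible chain $Q$ of order $k_0$, and for $k<k_0$, the quantity*

$$
\frac1n\log\frac{P_{\mathrm{ML}(k_0)}(X_1^n)}{P_{\mathrm{ML}(k)}(X_1^n)}
$$

*converges almost surely to a positive constant.*

**PROOF OF PROPOSITION A.1.** If $P$ is i.i.d., take $Q=P$. Otherwise $P\in\mathscr M_r$, with transition matrix $q$, and the blocks $X_i^{i+r-1}$ form an irreducible first order chain on a set $S\subset A^r$. Let $Q$ be the law obtained by starting this chain from its invariant distribution. That distribution is positive on $S$, so $P\ll Q$.

To compare the orders, fix $k\le r$ and any initial distribution on $S$. We claim that some tail of the process lies in $\mathscr M_k$ if and only if $q(\cdot|w)$, for $w\in S$, depends only on the last $k$ symbols $w'$ of $w$.

If $q$ has this property, then $\{X_n:n>r-k\}\in\mathscr M_k$. Conversely, suppose that $\{X_n:n\ge\ell\}\in\mathscr M_k$, with transition matrix $q'$. By irreducibility, each $w\in S$ satisfies $\operatorname{Prob}(X_i^{i+r-1}=w)>0$ for some $i\ge\ell$. Conditioning on this event gives $q(\cdot|w)=q'(\cdot|w')$, which proves the claim.

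The order therefore does not depend on the initial distribution, and $Q$ has order $k_0$. Every tail of $Q$ has law $Q$, so $Q\in\mathscr M_{k_0}$. □

**PROOF OF PROPOSITION A.2.** In the notation of Section 3, the ergodic theorem gives $N_n(wa)/n\to Q(wa)$ and $V_n(w)/n\to Q(w)$, almost surely. By (3.2) and stationarity, the limit in question exists and equals

$$
\sum_{w\in\mathscr S_{k_0}}Q(w)\sum_{a:\,Q(a|w)>0}Q(a|w)\log\frac{Q(a|w)}{Q(a|w')},
$$

where $w'$ again consists of the last $k$ symbols of $w$. Each inner sum is a Kullback–Leibler divergence. So the limit is positive unless $Q(\cdot|w)=Q(\cdot|w')$ for every $w\in\mathscr S_{k_0}$. In that case $\{X_n:n>k_0-k\}$ would lie in $\mathscr M_k$, contradicting the minimality of $k_0$. □

## REFERENCES

[1] CSISZÁR, I. (2002). Large-scale typicality of Markov sample paths and consistency of MDL order estimators. *IEEE Trans. Inform. Theory* **48** 1616–1628.

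[2] CSISZÁR, I. and SHIELDS, P. C. (2000). The consistency of the BIC Markov order estimator. *Ann. Statist.* **28** 1601–1619.

[3] FINESSO, L. (1992). Estimation of the order of a finite Markov chain. In *Recent Advances in the Mathematical Theory of Systems, Control, and Network Signals* (H. Kimura and S. Kodama, eds.) 643–645. Mita Press.

[4] GARIVIER, A. (2006). Consistency of the unlimited BIC context tree estimator. *IEEE Trans. Inform. Theory* **52** 4630–4635.

[5] GARIVIER, A. and LEONARDI, F. (2011). Context tree selection: A unifying view. *Stochastic Process. Appl.* **121** 2488–2506.

[6] HOWARD, S. R., RAMDAS, A., MCAULIFFE, J. and SEKHON, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* **49** 1055–1080.

[7] KAUFMANN, E. and KOOLEN, W. M. (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. *J. Mach. Learn. Res.* **22**. arXiv:1811.11419.

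[8] KRICHEVSKY, R. E. and TROFIMOV, V. K. (1981). The performance of universal encoding. *IEEE Trans. Inform. Theory* **27** 199–207.

[9] PERES, Y. and SHIELDS, P. (2005). Two new Markov order estimators. arXiv:math/0506080.

[10] ROBBINS, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** 1397–1409.

[11] SCHWARZ, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6** 461–464.

[12] VAN HANDEL, R. (2011). On the minimal penalty for Markov order estimation. *Probab. Theory Related Fields* **150** 709–738. Section and remark numbers refer to arXiv:0908.3666.

[13] VILLE, J. (1939). *Étude critique de la notion de collectif.* Gauthier-Villars, Paris.
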